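# CUTTING THE DOMAIN OF A CONCEPT CLASS: A SHARP FACTORIAL BOUND FOR THE PROPER REPAIR DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proper repair dimension $\mathrm{PRD}(\mathcal H)$ of a finite binary concept class is the number of counterexamples that an adversary can force on a learner whose hypotheses must lie in $\mathcal H$. Call a set of domain points a *core* if restricting $\mathcal H$ to it preserves this number. A VC dimension of $d$ is preserved by $d$ points, and a Littlestone dimension of $d$ by $2^d-1$ points. We prove that for $\mathrm{PRD}(\mathcal H)=d$ the size of a smallest core is, in the worst case, $(\kappa+o(1))\,d!$, where $\kappa$ is a constant with $0<\kappa\le 2e-1$. Superexponential growth survives approximation: for fixed $0<\varepsilon<1/5$, retaining dimension $(1-\varepsilon)d$ can require $d^{(1-5\varepsilon-o(1))d}$ points. We also show that a class of $m$ concepts with $\mathrm{PRD}(\mathcal H)=m-1-\delta$ has a core of at most $m^{\delta+1}$ points, and that this is asymptotically sharp for each fixed $\delta$. For $\delta=0$ and $m\ge3$, every smallest core carries a translate of the one-hot class, which answers a recent question.

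## 1. Introduction

**The dimension.** Let $X$ be finite and $\mathcal H\subseteq\{0,1\}^X$. For $V\subseteq\mathcal H$ put $V_{x,b}=\{g\in V:g(x)=b\}$. Consider the following game, started at $V=\mathcal H$. The learner plays some $h\in V$. The adversary answers with an example $(x,b)$ such that $h(x)\ne b$ and $V_{x,b}\neq\emptyset$, and $V$ is replaced by $V_{x,b}$. The learner minimises the total number of answers and the adversary maximises it. The value is Li's *proper repair dimension* $\mathrm{PRD}(\mathcal H)$ [2, Definition 2.2].

A hypothesis outside $V$ could be refuted by repeating an old example. So $\mathrm{PRD}(\mathcal H)+1$ is also the number of proper equivalence queries needed to learn $\mathcal H$ in Angluin's model [3].

**What is known.** Li proves $\mathrm{Ldim}(\mathcal H)\le\mathrm{PRD}(\mathcal H)\le|\mathcal H|-1$, where Ldim is the Littlestone dimension [9]. Li's example for the upper bound has $m$ concepts on $2^m$ points. In [1] its domain is cut to $m$ points without changing PRD, and no further cut is possible for $m\geq 3$. What remains is the one-hot class, that is, Angluin's class of singletons.

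For general classes, let $K$ be the largest size of a minimal set of examples that no concept satisfies. Up to conventions this is the strong consistency dimension [4], or the dual Helly number [5]. Chase and Freitag [6] bounded the query complexity in terms of Ldim and $K$. Hanneke, Livni and Moran [7] improved their bound, so that
$$\max\{\mathrm{Ldim},K-1\}\le \mathrm{PRD}=O(\mathrm{Ldim}\cdot K\log K).$$
Both lower bounds are witnessed on small subdomains. Hence a class with $\mathrm{PRD}=d$ retains dimension $\Omega(\sqrt{d/\log d})$ on some set of at most $2^d$ points.

**What that leaves open.** The cut in [1] concerns one class. How far can the domain of an arbitrary class be cut? Call $Y\subseteq X$ a *core* if $\mathrm{PRD}(\mathcal H|_Y)=\mathrm{PRD}(\mathcal H)$. Let $\operatorname{core}(\mathcal H)$ be the least size of a core, and put
$$f(d)=\sup\{\operatorname{core}(\mathcal H):\mathrm{PRD}(\mathcal H)=d\}.$$
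For the VC and Littlestone dimensions, a shattered set or tree gives the bounds $d$ and $2^d-1$. An adversary for PRD needs a reply to every concept of the class, so the definition does not even show that $f(d)$ is finite. We know of no earlier study of this quantity.

**What is settled here.**

- **The worst case** (Theorem 3.1, Corollary 4.2). For all $d\ge1$ we have $f(d)<(2e-1)\,d!$, and $f(d)/d!$ converges to a positive constant.
- **Approximate cores** (Corollary 4.3). For fixed $0<\varepsilon<1/5$, some classes of dimension $d$ need $d^{(1-5\varepsilon-o(1))d}$ points to retain dimension $(1-\varepsilon)d$.
- **Classes of given size** (Theorems 6.1 and 6.3). If $|\mathcal H|=m$ and $\mathrm{PRD}(\mathcal H)=m-1-\delta$, then $\operatorname{core}(\mathcal H)\le m^{\delta+1}$. For fixed $\delta$ this is sharp up to a factor $1+o(1)$. With $\delta$ unrestricted and $m$ large, $2^{m/2}$ points can be necessary.
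- **Equality in Li's bound** (Corollary 6.2). A class of $m\ge3$ concepts has $\mathrm{PRD}=m-1$ exactly when it restricts to a translate of the one-hot class on $m$ points. This answers the question in [1, Remark 6.3].

The main work is the lower bound on $f(d)$, in Sections 4 and 5.

**Scope.** All classes are finite and binary, and all learners are deterministic. We do not determine the limit of $f(d)/d!$, and we have not optimised the numerical constants.

## 2. Preliminaries

We identify a concept with the set of points where it equals 1. A *sample* $S$ is a set of examples, and $\mathcal H_S$ is the set of concepts that agree with all of them. These concepts are *live*, and $S$ is *realisable* if there is one. An example $(x,b)$ is *positive* if $b=1$ and *negative* otherwise.

Write $\mathrm{PRD}_Y(V)$ for the value of the game when the adversary may use only points of $Y$. That game depends only on traces on $Y$, so $\mathrm{PRD}_Y(V)=\mathrm{PRD}(V|_Y)$. Give both the empty class and an empty maximum the value $-1$. Then for nonempty $V$,
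$$\mathrm{PRD}_Y(V)=1+\min_{h\in V}\max_{x\in Y}\mathrm{PRD}_Y(V_{x,1-h(x)}).\tag{1}$$

**Lemma 2.1.**

1. *If $Y\subseteq Y'$, then $\mathrm{PRD}_Y(V)\le\mathrm{PRD}_{Y'}(V)\le|V|-1$.*
2. *If $x\in Y$, then $\mathrm{PRD}_Y(V_{x,b})\le\mathrm{PRD}_Y(V)$.*
3. *For $g\in V$ we have $\mathrm{PRD}_Y(V\setminus\{g\})\ge\mathrm{PRD}_Y(V)-1$.*
4. *If $\mathrm{PRD}(V)=d\ge1$, then every $h\in V$ violates an example $(x,b)$ with $\mathrm{PRD}(V_{x,b})\ge d-1$. Some example has $\mathrm{PRD}(V_{x,b})=d-1$.*

*Proof.* Enlarging $Y$ only adds answers, and each answer eliminates a concept. This gives part 1. Part 2 is [2, Lemma 2.3], applied to $V|_Y$. For part 3, take $h=g$ in (1), note that $V_{x,1-g(x)}=(V\setminus\{g\})_{x,1-g(x)}$, and use part 2. Part 4 follows from (1), with a minimising $h$ for the last assertion. □

The next lemma is the usual lower bound by $K-1$ [4, 7], with the points it uses made explicit.

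**Lemma 2.2.** *Let $S$ be a minimal unrealisable sample, and let $Y$ be its set of points. Then $\mathrm{PRD}_Y(\mathcal H)\ge|S|-1$.*

*Proof.* Every live hypothesis violates a member of $S$ that has not yet been given. The adversary answers with such a member. By minimality, the first $|S|-1$ answers are legal. □

## 3. The factorial bound

**Theorem 3.1.** *We have $f(1)=1$, and $f(d)\le d\,(f(d-1)+2)$ for $d\ge2$. Consequently $f(d)<(2e-1)\,d!$ for all $d\geq1$, and $f(d)/d!$ converges.*

*Proof.* If $d=1$, any point on which the class is not constant is a core. Let $\mathrm{PRD}(\mathcal H)=d\ge2$, and call $(x,b)$ *good* if $\mathrm{PRD}(\mathcal H_{x,b})\ge d-1$. Every concept violates a good example, so there is a minimal unrealisable set $S$ of good examples. Lemma 2.2 gives $|S|\le d+1$. It also shows that if $|S|=d+1$, then the points of $S$ form a core, which is small enough.

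So assume $|S|\le d$. For each $(x,b)\in S$, the class $\mathcal H_{x,b}$ has dimension $d-1$ or $d$. In the second case, restrict it by one further example so that its dimension becomes exactly $d-1$. Put into $Y$ the point $x$, the further point if there is one, and a smallest core of the resulting class. Then $|Y|\le d(f(d-1)+2)$. Lemma 2.1 gives $\mathrm{PRD}_Y(\mathcal H_{x,b})\ge d-1$ for every $(x,b)\in S$. Each concept violates a member of $S$, so $Y$ is a core by (1).

It follows that
$$\frac{f(d)}{d!}-2\sum_{i=1}^{d-1}\frac1{i!}$$
is nonincreasing in $d$. It starts at 1 and is bounded below, which proves the remaining assertions. □

**Corollary 3.2.** *If $\mathrm{PRD}(\mathcal H)=d$ and $0\le j<d$, then $\mathrm{PRD}_Y(\mathcal H)\ge d-j$ for some $Y$ with $|Y|\le j+(2e-1)(d-j)!$.*

*Proof.* Apply Lemma 2.1(4) $j$ times to obtain a sample $S$ of $j$ examples with $\mathrm{PRD}(\mathcal H_S)=d-j$. Take its points together with a smallest core of $\mathcal H_S$. □

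## 4. A class with no small core

**Theorem 4.1.** *Let $j\ge0$ and $d>3j+39$ be integers. There is a finite class $\mathcal H$ with $\mathrm{PRD}(\mathcal H)=d$ such that every $Y$ with $\mathrm{PRD}_Y(\mathcal H)\ge d-j$ satisfies*
$$|Y|\ \ge\ \frac{(3j+40)\,(d-j)!}{(2j+39)!\,(4d^2)^j}.$$

Taking $j=0$ and $j=\lfloor\varepsilon d\rfloor$, and using Section 3, gives two consequences.

**Corollary 4.2.** *There is a constant $\kappa$ with $40/39!\le\kappa\le2e-1$ such that $f(d)=(\kappa+o(1))\,d!$.*

**Corollary 4.3.** *Fix $0<\varepsilon<1/5$. In the worst case over classes with $\mathrm{PRD}(\mathcal H)=d$, the least size of a set $Y$ with $\mathrm{PRD}(\mathcal H|_Y)\ge(1-\varepsilon)d$ lies between $d^{(1-5\varepsilon-o(1))d}$ and $d^{(1-\varepsilon+o(1))d}$.*

The proof of Theorem 3.1 suggests taking as the domain a tree with degrees $d,d-1,\dots$, down which the adversary walks. The class of paths in such a tree (compare [6, Section 2.3]) does not force him to use all branches. We arrange that the learner can name the next child, and that any other answer is costly. In particular, a negative answer anywhere will destroy a third of the special concepts, defined below, at every node of the tree.

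**The domain.** Put $s=3j+39$. The domain $X$ is the node set of a rooted tree whose root has *rank* $d$. A child has rank one less than its parent. A node of rank $r>s$ has $r-j$ children. A node of rank $s$ has $s+1$ children, which are the leaves. Thus each internal node has between 40 and $d$ children, and the number of leaves is
$$(s+1)\frac{(d-j)!}{(s-j)!}=\frac{(3j+40)\,(d-j)!}{(2j+39)!}.\tag{2}$$
Every node counts as an ancestor of itself. Two nodes are *incomparable* if neither is an ancestor of the other.

Each node $u$ receives a *colour* $c(u)\in\{0,1,2\}$. Each non-root node also receives a *tag* $\tau(u)\in\{0,1,2\}$. Colour the root arbitrarily. Suppose an internal node has colour $a$, and let $b,b'$ be the other colours. Divide its children as evenly as possible among the three tags.

- Children tagged $b$ get colour $b'$, and children tagged $b'$ get colour $b$.
- Children tagged $a$ get colours $b$ and $b'$, each colour at least twice.

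So the colour of a node differs both from its tag and from its parent's colour.

**The concepts.** Each concept has a *type* in $\{0,1,2\}$ and an *owner*, which is an internal node.

- For an internal node $w$ and a colour $a$, the *plain* concept of type $a$ owned by $w$ is
$$P(w,a)=\{\text{ancestors of }w\}\cup\{z\in X:c(z)=a\}.$$
- For a child $u$ of $w$, the *special* concept
$$Q(u)=P(w,\tau(u))\cup\{\text{children of }w\text{ other than }u\}$$
has type $\tau(u)$ and owner $w$. It omits $u$, because $c(u)\ne\tau(u)$.

Let $\mathcal H$ consist of all these concepts. Some plain concepts coincide as sets. We keep them as separate copies, which does not affect the game.

**Lemma 4.4.** *Let $h\in\mathcal H$ have type $a$ and owner $w$.*

1. *The concept $h$ contains every node of colour $a$. Hence a negative example at $z$ eliminates all concepts of type $c(z)$.*
2. *If $z\in h$ and $c(z)\ne a$, then either $z$ is an ancestor of $w$, or $h$ is special and $z$ is a child of $w$.*
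3. *If $h$ contains two incomparable nodes, neither of colour $a$, then $h$ is special and both are children of $w$.*
4. *Let $v$ be internal. If $h$ contains two children of $v$ of each colour other than $c(v)$, then $h$ is special and $w=v$. In particular, no concept contains all children of $v$.*

*Proof.* Parts 1 and 2 restate the definitions, and part 3 follows from part 2. In part 4, at least two of the four children have colour different from $a$, so part 3 applies. □

**Lemma 4.5.** $\mathrm{PRD}(\mathcal H)\ge d$.

*Proof.* The adversary starts at the root. He answers positively at a child of the current node that the hypothesis omits, and moves to that child. After $d-s$ answers he reaches a node $w$ of rank $s$. He then gives $s$ more positive answers at children of $w$. Lemma 4.4(4) supplies each of these answers. If $u$ is the one child of $w$ that he has not used, then $Q(u)$ agrees with all $d$ answers. □

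## 5. The learner's strategy

Given a sample $S$, call the root and the nodes labelled 1 in $S$ *positive*. For a colour $a$, let $\ell_a$ be a node of least rank among the root and the positive nodes of colour different from $a$. Let $\rho_a$ be its rank, and put
$$\rho(S)=\max\{\rho_0,\rho_1,\rho_2\}.$$
None of these numbers increases as the sample grows. A type is *extinct* if no concept of that type is live.

**Lemma 5.1.** *Fix a sample and a type $a$.*

1. *Suppose that a plain concept of type $a$ is live. Then every positive node of colour different from $a$ is an ancestor of $\ell_a$, and $P(\ell_a,a)$ is live. If the learner plays $P(\ell_a,a)$ and some plain concept of type $a$ survives, then the answer was positive, at a node strictly below $\ell_a$ of colour different from $a$.*
2. *If no plain concept of type $a$ is live, then at most $(\rho_a+4)/3$ concepts of type $a$ are live.*

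*Proof.* (1) Let $P(w,a)$ be live. The positive nodes in question are ancestors of $w$, so they lie on a path ending at $\ell_a$. The set $P(\ell_a,a)$ contains all positive nodes and is contained in $P(w,a)$. It is therefore live. If $P(w,a)$ survives the answer, then the answer lies in $P(w,a)\setminus P(\ell_a,a)$, which gives the last assertion.

(2) Suppose that a special concept of type $a$ with owner $w$ is live. Its subset $P(w,a)$ is not live, so $w$ has a positive child of colour different from $a$. By Lemma 4.4(2), any other owner of a live concept of type $a$ lies strictly below $w$. The same argument applies to that owner, so there is no other owner.

Lemma 4.4(2) also shows that $w$ has rank at most $\rho_a+1$. It therefore has at most $\rho_a+2$ children, and at most $(\rho_a+4)/3$ of them are tagged $a$. □

The next lemma shows that the loss of a single type costs the adversary more than $j$ answers.

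**Lemma 5.2.** *If some type is extinct under $S$, then $\mathrm{PRD}(\mathcal H_S)\le\rho(S)-j-7$.*

*Proof.* Let $\gamma$ be extinct, let $\alpha,\beta$ be the other types, and put $R=\rho(S)$. The learner plays in three stages, any of which may be empty.

*Stage 1: both types have live plain concepts.* She plays $P(\ell_a,a)$ for a type $a\in\{\alpha,\beta\}$ with the larger $\rho_a$.

Consider the position just before the last answer of this stage, or the initial position if the stage is empty. Let $R'=\max\{\rho_\alpha,\rho_\beta\}\le R$ in that position, say $R'=\rho_\alpha$. By Lemma 5.1(1), the earlier answers of the stage are positive, at distinct nodes of rank less than $R$. We count them in two groups.

At most one of them has rank less than $R'$. Indeed, such a node has colour $\alpha$. Once it has been given, $\rho_\beta<R'\le\rho_\alpha$ holds up to the position considered. The learner then plays only type $\alpha$, so no further positive answer has colour $\alpha$.

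The others have ranks in $[R',R-1]$. Each lies on the path from the root to $\ell_\alpha$ or on the path from the root to $\ell_\beta$. Suppose that these paths coincide at the highest $n_1$ ranks of this interval and differ at the remaining $n_2$. A positive node that lies only on the first path has colour $\beta$, and one that lies only on the second has colour $\alpha$. Adjacent nodes have different colours, so this group has at most
$$n_1+2\lceil n_2/2\rceil\le R-R'+1$$
members. Including its last answer, Stage 1 has at most $R-R'+3$ answers.

*Stage 2: exactly one type has live plain concepts.* Rename $\alpha$ and $\beta$ if necessary so that this type is $\alpha$. The learner plays $P(\ell_\alpha,\alpha)$.

All answers of this stage but the last form a descending chain of positive nodes, with ranks less than $R'$ and colours in $\{\beta,\gamma\}$. Let $\lambda$ be the least rank in the chain, and let $\mu$ be the least rank of a member of colour $\gamma$. If either is undefined, set it to $R'$. Then $s-1\le\lambda\le\mu\le R'$.

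The members of rank less than $\mu$ all have colour $\beta$, so no two of them have consecutive ranks. Stage 2 therefore has at most
$$1+(R'-\mu)+\frac{\mu-\lambda+1}{2}$$
answers.

*Stage 3: no plain concept is live.* Now $\rho_\alpha\le\lambda$ and $\rho_\beta\le\mu$. By Lemma 5.1(2), at most $(\lambda+\mu+8)/3$ concepts are live. At most $(\lambda+\mu+5)/3$ further answers can be given.

The three bounds sum to
$$R+\frac{37}{6}-\frac{\lambda+\mu}{6}\ \le\ R+\frac{13}{2}-\frac s3\ =\ R-j-\frac{13}{2}.$$
The number of answers is an integer, so the lemma follows. □

**Lemma 5.3.** *Let $p$ be a node with $t$ children. Suppose either that two of its children are positive under $S$, and put $q=2$, or that one of its children is a positive leaf, and put $q=1$. Then*
$$\mathrm{PRD}(\mathcal H_S)\le\max\{t-q-1,\ \rho(S)-j-4\}.$$

*Proof.* Let $a=c(p)$. No child of $p$ has colour $a$, and a leaf is not an ancestor of any owner. By Lemma 4.4(2) and (3), every live concept of type $a$ is therefore special and owned by $p$.

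The learner repeats the following step as long as no type is extinct and some colour $b\neq a$ occurs fewer than twice among the positive children of $p$. She chooses a child $u$ of $p$ with tag $a$ and colour $b$ that is not yet positive, and plays $Q(u)$.

This hypothesis is live. There are no negative examples, by Lemma 4.4(1). It contains all positive children of $p$. Outside the children of $p$, it agrees with a live concept of type $a$.

Any answer other than $(u,1)$ makes a type extinct. For a negative answer this is Lemma 4.4(1). Any other positive answer lies outside the children of $p$, so it eliminates all remaining concepts of type $a$.

The repetition thus stops after $i\le3$ answers. If a type is then extinct, Lemma 5.2 bounds the total by $3+\rho(S)-j-7$. Otherwise Lemma 4.4(4) shows that only special concepts owned by $p$ are live. There are at most $t-q-i$ of them, so the total is at most $t-q-1$. □

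*Proof of Theorem 4.1.* Fix $Y\subseteq X$ and restrict the adversary to $Y$. For a node $v$, let $\theta(v)$ be the fraction of the leaves descending from $v$ that belong to $Y$. For internal $v$, this is the average of $\theta$ over the children of $v$.

*The strategy.* Let $v_0$ be the root. Suppose that the answers so far are positive, at internal nodes $v_1,\dots,v_k$, each strictly below its predecessor. Call the step from $v_{i-1}$ to $v_i$ a *jump* if it descends at least two ranks. The learner plays $Q(u)$ for a child $u$ of $v_k$, chosen as follows.

- If $v_k$ was reached by a jump, $u$ minimises $\theta$ among the children tagged $c(v_k)$. These are at least a quarter of all the children, so $\theta(u)\le4\theta(v_k)$.
- Otherwise $u$ minimises $\theta$ among all the children, so $\theta(u)\le\theta(v_k)$.

The hypothesis contains all ancestors of $v_k$, so it is live. After the first answer that does not extend the chain, she plays optimally.

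We claim that the sample $S_k$ of the first $k$ answers satisfies
$$\rho(S_k)\le d-k+2.\tag{3}$$
This is trivial for $k\le2$. For $k\ge3$, the nodes $v_{k-2},v_{k-1},v_k$ do not all have the same colour. Indeed, if $v_{k-1}$ is a child of $v_{k-2}$, then their colours differ. Otherwise the hypothesis played at $v_{k-1}$ contained every node of colour $c(v_{k-1})$, so $c(v_k)\ne c(v_{k-1})$. All three nodes have rank at most $d-k+2$, which proves (3).

*The first answer outside the chain.* Suppose that answer $k+1$, at a node $z$, is the first that does not extend the chain. (If there is no such answer, the play has at most $d-s<d-j$ answers.) Let $r$ be the rank of $v_k$, so that $k+s\le k+r\le d$. A positive answer cannot be at an ancestor of $v_k$. Three cases remain.

(a) *The answer is negative, or it is positive with $z$ incomparable with $v_k$ and not a sibling of $v_k$.* A type becomes extinct. For a negative answer this is type $c(z)$. For a positive one it is any type outside $\{c(v_k),c(z)\}$, by Lemma 4.4(3). By Lemma 5.2 and (3), the total number of answers is at most
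$$(k+1)+(d-k+2)-j-7=d-j-4.$$

(b) *The answer is positive and $z$ is a sibling of $v_k$.* Their parent has $r+1-j$ children. By Lemma 5.3 and (3), the total is at most
$$(k+1)+\max\{r-j-2,\ d-k-j-2\}\le d-j-1.$$

(c) *The answer is positive and $z$ is a leaf below $v_k$.* Its parent has $s+1$ children. By Lemma 5.3 and (3), the total is at most
$$\max\{k+s,\ d-j-1\}.$$

In every case the total is at most $d$. Taking $Y=X$ and using Lemma 4.5, we obtain $\mathrm{PRD}(\mathcal H)=d$.

*Counting leaves.* Now assume $\mathrm{PRD}_Y(\mathcal H)\ge d-j$. Then some play against this strategy falls under case (c) with $k+s\ge d-j$. Put $v_{k+1}=z$. This leaf belongs to $Y$, so $\theta(v_{k+1})=1$.

Let $g_0,\dots,g_k$ be the drops in rank along $v_0,\dots,v_{k+1}$. Then
$$\sum_i(g_i-1)=d-s-k\le j.$$
So there are at most $j$ jumps, and their drops sum to at most $2j$.

A jump with drop $g$ multiplies $\theta$ by at most $d^g$, since no node has more than $d$ children. A step with drop 1 must go to the child $u$ chosen by the learner, because $Q(u)$ contains all the others. Such a step multiplies $\theta$ by at most 4 if it immediately follows a jump, and by at most 1 otherwise. Hence
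$$1=\theta(v_{k+1})\le(4d^2)^j\,\theta(v_0).$$
Together with (2), this proves the theorem. □

**Remark 5.4** (an open question). By Corollary 3.2, $2^d$ points always suffice to retain dimension $\Omega(d/\log d)$. By Corollary 4.3, $2^{O(d)}$ points do not always suffice to retain a fixed fraction of $d$ greater than $4/5$. We do not know whether they always suffice for some positive fraction.

## 6. Classes of given size

Define the *defect* of a class of $m$ concepts to be $\delta=m-1-\mathrm{PRD}(\mathcal H)\geq0$. A point *isolates* $h$ if $h$ differs there from every other concept of the class.

**Theorem 6.1.** *A class of $m$ concepts with defect $\delta$ has a core of at most $m^{\delta+1}$ points. If $\delta=0$ and $m\ge2$, then every concept is isolated by some point.*

*Proof.* We use induction on $\delta$. We may assume $m\ge2$, and we put $d=\mathrm{PRD}(\mathcal H)$.

For each concept $h$ that is not isolated, choose an example $(x_h,b_h)$ that it violates, such that $V_h=\mathcal H_{x_h,b_h}$ has dimension at least $d-1$. Since $h$ is not isolated, $|V_h|\le m-2$. So $V_h$ has defect at most $\delta-1$. In particular, no such $h$ exists when $\delta=0$.

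For each isolated concept, put one isolating point into $Y$. For each other concept $h$, put in $x_h$ and a smallest core of $V_h$. By induction these are at most $1+(m-2)^\delta\le m^\delta$ points. Thus $|Y|\le m^{\delta+1}$.

While the learner plays isolated concepts, the adversary eliminates them one at a time. If this lasts for $d$ answers, we are done. Otherwise a set $G$ of $k<d$ concepts has been eliminated when she first plays a concept $h$ that is not isolated. He answers $(x_h,b_h)$. By Lemma 2.1(3),
$$\mathrm{PRD}_Y(V_h\setminus G)\ge d-1-k\ge0.$$
The answer is therefore legal, and he obtains at least $d$ answers in all. □

A *translate* of a class is obtained by flipping the labels at a fixed set of points.

**Corollary 6.2.** *Let $|\mathcal H|=m\ge3$. Then $\mathrm{PRD}(\mathcal H)=m-1$ if and only if the restriction of $\mathcal H$ to some $m$ points is a translate of the one-hot class. In that case the smallest cores are exactly these $m$-sets. In particular, for $n\ge3$ the classes on $n$ points with $|\mathcal H|=n$ and $\mathrm{PRD}(\mathcal H)=n-1$ form a single orbit under the automorphisms of the cube.*

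*Proof.* Suppose that $\mathrm{PRD}_Y(\mathcal H)=m-1$. Then $\mathcal H|_Y$ has $m$ concepts and defect 0, so $Y$ contains an isolating point for every concept. Since $m\ge3$, no point isolates two concepts. On $m$ such points the class is a translate of the one-hot class. Conversely, such points let the adversary eliminate the concepts one at a time. □

**Theorem 6.3.** *For fixed $\delta\ge0$ and $m\to\infty$, the largest value of $\operatorname{core}(\mathcal H)$ among classes of $m$ concepts with defect $\delta$ is $(1+o(1))\,m^{\delta+1}$. With no restriction on the defect, for every large $m$ some class of $m$ concepts has $\operatorname{core}(\mathcal H)\ge2^{m/2}$.*

*Proof.* Theorem 6.1 gives the upper bound, and Corollary 6.2 covers $\delta=0$. Let $\delta\ge1$ and $m\ge4\delta+3$.

*The class.* The concepts are indexed by $[m]$. The points are subsets $B\subseteq[m]$, and concept $h$ has value 1 at $B$ exactly when $h\in B$. If $m$ is odd, set one index $o$ aside and make $\{o\}$ a point. Partition the other indices into at least $\delta+2$ ordered blocks of even size.

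A *list* of length $i\le\delta$ is a sequence $(h_1,g_1,\dots,h_i,g_i)$ of distinct indices other than $o$, in which the $h_l$ are arbitrary and the $g_l$ are determined as follows. The entry $g_l$ is the $l$-th element of the block of $h_l$, if that element exists and has not yet appeared. Otherwise it is the first element of that block that has not yet appeared, which exists by parity.

The *short* points are the entry sets of nonempty lists. They meet each block in an even number of indices. The *long* points consist of the entry set of a list of length $\delta$ and one further index other than $o$. Any two indices in the blocks are separated by a long point, since there are at least $\delta+2$ blocks. So the $m$ concepts are distinct.

*The defect is $\delta$.* Call the number of eliminated concepts minus the number of answers the *excess*. A play that reaches excess $E$ has at most $m-1-E$ answers in all.

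The adversary can answer negatively throughout. He answers $o$ at $\{o\}$. He builds a list from the first $\delta$ other hypotheses, answering each at the current entry set. He answers every later hypothesis at the long point obtained by adjoining it to that list. The excess never exceeds $\delta$, and he can continue until one concept remains. So $\mathrm{PRD}(\mathcal H)\ge m-1-\delta$.

For the learner, fix $h_1,\dots,h_{\delta+1}$ in distinct blocks. In round $i\le\delta+1$ she plays $h_i$ if its whole block is live, and otherwise a member of any wholly live block. She stops following this rule if the excess exceeds $\delta$.

A positive answer in these rounds leaves at most $2\delta+1$ concepts, so the excess becomes at least $m-3\delta-2>\delta$. A negative answer at a long point in the first $\delta$ rounds also makes the excess exceed $\delta$. A negative answer at a short point eliminates at least two members of the block played, and so raises the excess. While the excess is at most $\delta$, these short answers affect at most $\delta$ blocks, so a wholly live block is available. Within $\delta$ rounds the excess reaches at least $\delta$. Hence $\mathrm{PRD}(\mathcal H)=m-1-\delta$.

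*Necessary points.* Let $Y$ be a core, and let the adversary play optimally within $Y$ against this learner. His first $\delta$ answers must be negative, at short points $B_1,\dots,B_\delta$. The $i$-th must eliminate exactly $h_i$ and one other member of its block. Let $D$ be the set of these $2\delta$ concepts. The next answer must eliminate only $h_{\delta+1}$, so it is at a long point. Therefore $D$ is the entry set of a list, and
$$D\cup\{h_{\delta+1}\}\in Y.\tag{4}$$

First take blocks of size 2, with $n=\lfloor m/2\rfloor$ and $\delta=\lfloor(m-3)/4\rfloor$. Then $D$ is the union of the first $\delta$ chosen blocks. So (4) gives $|Y|\ge2(n-\delta)\binom n\delta$, which exceeds $2^{m/2}$ for large $m$.

Next fix $\delta$, and take $\lfloor\sqrt m\rfloor$ blocks of size $(1+o(1))\sqrt m$. Choose each $h_i$ outside the first $\delta+1$ elements of its block. There are $(1-o(1))m^{\delta+1}$ such tuples.

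The list defining $B_i$ uses only the blocks of $h_1,\dots,h_i$, each at most once. It therefore pairs $h_i$ with the $l_i$-th element of its block, for some $l_i\le i$. In the list defining $D$, this pair must occupy position $l_i$. So the $l_i$ are distinct, which forces $l_i=i$. The point in (4) thus determines the ordered tuple $(h_1,\dots,h_{\delta+1})$, and $|Y|\ge(1-o(1))m^{\delta+1}$. □

## 7. Verification

No statement above rests on computation, and the proofs have not been machine-checked. The only result used in the proofs without being reproved is Li's restriction lemma, stated as Lemma 2.1(2). Lemma 2.2 is a known argument. The play of the smallest live plain concept in Lemma 5.1 is the closure algorithm for intersection-closed classes [8].
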